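\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A\arabic{alem}}
\theoremstyle{definition}
\newtheorem{con}[thm]{Condition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\begin{frontmatter}

\title{Minimal controllability time for linear systems under a compact convex state constraint: two-sided estimates in every co-dimension}
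\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate from both sides the minimal controllability time of a controllable linear system whose state has to stay in a compact convex neighbourhood of the origin. The range of the control matrix may have any co-dimension $d$. The technique is a comparison with an unconstrained quadratic problem. We prove that the transfer minimizing the $L^2$ norm of the state also minimizes its maximal norm up to a factor of order $d\log(d+1)$, and that this order is optimal. This gives an explicit time which lies between the controllability times for the constraint set and for a dilate of it. If the target is the origin and can be reached within half of the set, the same formula gives the controllability time up to a factor depending only on $d$ and on the eccentricity of the set. Finally, we compare the largest controllability time between states that are mutually reachable within half of the set with the inverse spectral gap of a Hamiltonian matrix. For centred ellipsoids the ratio lies between constant multiples of $1$ and $d^{3/2}$, and examples show that both orders occur.
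\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper deals with the least time needed to steer a linear system from one state to another when the control is unrestricted and the state is confined to a compact convex set $\cC$.

Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} showed that a state constraint alone can make this time positive, and left open the problem of computing or estimating it in dimensions above two. Bezborodov, Di Persio and Muradore \cite{BDM} projected the system on the orthogonal complement of the range of the control matrix. When this complement has dimension $d=1$ they found an exact formula, valid also for non-linear drifts. For $d\ge2$ their explicit result is a lower bound, which can be off by an arbitrarily large factor already for three integrators (Example \ref{ex chain}).

We give two-sided estimates for every $d$. They apply to every controllable linear system and every compact convex $\cC$ with the origin in its interior. The constants depend only on $d$, on a number $\kappa\ge1$ measuring how far $\cC$ is from a centred ellipsoid, and in one case on a margin specified below. For $\cC=-\cC$ in $\R^n$ one can take $\kappa=\sqrt n$. No norm of the system matrices and no measure of controllability enters the constants.

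The main idea is to drop the constraint and minimize $\int_0^T|y(t)|^2dt$ instead, which is done by a matrix exponential. Theorem \ref{thm peak} says that the maximal norm of the minimizer exceeds the least possible one by a factor of order at most $d\log(d+1)$, whatever the end points and the duration. This yields an explicit time lying between the controllability times for $\cC$ and for a dilate of $\cC$. Theorem \ref{thm origin} replaces the dilation by a factor in time, provided that the target is the origin and is reachable within $\rho\cC$ for some $\rho<1$. This factor is very large in general, and polynomial when the initial point is a steady state or $\rho$ is polynomially small. Theorem \ref{thm gap} concerns the largest controllability time $\tau_\cC$ between states that are mutually reachable within $\frac12\cC$. It states that
\[
\frac{1}{30\,\kappa\,\gamma}\le\tau_\cC\le\frac{400\,\kappa\, d^{3/2}}{\gamma},
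\]
where $\gamma$ is the distance from the imaginary axis to the spectrum of an explicit $2d\times2d$ matrix. Neither $d\log(d+1)$ nor $d^{3/2}$ can be replaced by a smaller order. We do not obtain the exact value of the time.

Large transients of the state have long been studied under the name of peaking \cite{FG,SK}. The cost of fast controls for a fixed system is determined in \cite{Sei}. Control times are related to resolvent conditions for conservative systems in \cite{Mil}, and to the distance to uncontrollability for quantum systems in \cite{BBZ}, in both cases without state constraints. The number $\gamma$ is the rate in the exponential turnpike property of our quadratic problem, see \cite{TZ}. The difficulty of exact answers for constrained linear systems is discussed in \cite{DP}.

The core of our proof is a bound in $L^\infty$ for orthogonal projections on spaces of exponential sums, uniform in the exponents and in the interval. We have not found it in the literature; its counterpart for splines is Shadrin's theorem \cite{Sha}. Several known devices are used. These are the bound of an impulse response by Hankel singular values \cite{BD,GCP}, the bound on the variation of a rational function from the proof of the Kreiss matrix theorem in \cite{LT}, extrapolation by Hal\'asz polynomials \cite{Hal,Kos,Erd}, and the use of a reproducing filter to bound a Fourier transform in $L^1$ \cite{JN}. The projected system is that of \cite{BDM}.

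Section \ref{sec problem} introduces the system and the quadratic problem. The estimates are proved in Section \ref{sec main}. Section \ref{sec examples} contains examples, including those showing optimality, and Section \ref{sec conclusion} closes with some comments. Two lemmas on exponential sums are deferred to the Appendix.

\section{Problem formulation}\label{sec problem}

As in \cite{BDM}, the system is
\begin{equation}\label{model}
\dot y(t)=F(y(t))+Bu(t),
\end{equation}
where $F:\R^n\to\R^n$ is continuous and $B$ is an $n\times m$ matrix of rank $m$, $1\le m<n$. For $y^0,y^1$ in the interior $\cC^{\rm o}$ of $\cC$ put
\[
T_\cC(y^0,y^1)=\inf\{T>0:\ \text{some } u\in L^\infty([0,T],\R^m)\text{ steers \eqref{model} from $y^0$ to $y^1$ with } y([0,T])\subset\cC\},
\]
with $\inf\varnothing=\infty$. We write $\cB(x,a)$ for a closed Euclidean ball and $\|\cdot\|_\infty$ for the essential supremum of the Euclidean norm. Two conditions are assumed throughout.

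\begin{con}\label{con F}
There is a matrix $A$ such that $(A,B)$ satisfies the Kalman condition and $F(y)-Ay\in\ran B$ for all $y$.
\end{con}

\begin{con}\label{con C}
The set $\cC$ is compact and convex, and $\cB(0,1)\subset\cC\subset\cB(0,\kappa)$.
\end{con}

A linear change of coordinates preserves Condition \ref{con F} and the time $T_\cC$, so Condition \ref{con C} is only a normalization of a convex body with $0\in\cC^{\rm o}$. One can achieve $\kappa=1$ for a centred ellipsoid, and $\kappa=\sqrt n$ for every symmetric body by John's theorem.

Let $H=(\ran B)^\perp$ and $d=\dim H=n-m$. In orthonormal coordinates adapted to $H\oplus H^\perp$ write $y=(z,w)$ and $y^i=(z^i,w^i)$. The projection of \eqref{model} on $H$ has the form
\begin{equation}\label{reduced}
\dot z=Sz+Gw.
\end{equation}
By the Hautus test the $d\times n$ matrix $M(s)=(sI-S,\ -G)$ has rank $d$ for every $s\in\CC$, so $(S,G)$ is controllable. By a \emph{trajectory} we mean a solution $y=(z,w)$ of \eqref{reduced} with $z$ locally absolutely continuous and $w$ measurable and locally bounded. It \emph{joins} the initial and final values of $z$. The solutions of \eqref{model} with bounded controls on $[0,T]$ are exactly the Lipschitz trajectories. In particular $T_{a\cC}(ay^0,ay^1)=T_\cC(y^0,y^1)$ for $a>0$.

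A simple case shows that the usual control of least $L^2$ norm is of no help here. Let $\dot z=w$, $\dot w=-a^2z+u$, where $a$ is a positive multiple of $2\pi$. The control of least norm leading from $(0,0)$ to $(1,0)$ in unit time is $u=-2a\sin at$, and it gives $w=-at\sin at$. The state thus reaches size of order $a$, although $T_\cC$ does not depend on $a$.

We therefore minimize the $L^2$ norm of the state. Set
\[
\cH=\begin{pmatrix}S&GG^\top\\ I&-S^\top\end{pmatrix},\qquad
e^{t\cH}=\begin{pmatrix}\Phi_{11}(t)&\Phi_{12}(t)\\ \Phi_{21}(t)&\Phi_{22}(t)\end{pmatrix}.
\]
If $(z,p)$ solves $(\dot z,\dot p)=\cH(z,p)$, we call the trajectory $y=(z,G^\top p)$ an \emph{extremal}. For any other trajectory $y'=(z',w')$ we then have
\begin{equation}\label{green}
\frac{d}{dt}\langle p,z'\rangle=\langle y,y'\rangle .
\end{equation}
If $y\equiv0$, then $p\equiv0$ by controllability, so the extremals form a space of dimension $2d$. Taking $y'=y$ we see that an extremal with $z(0)=z(T)=0$ vanishes. Hence $\Phi_{12}(T)$ is invertible for $T>0$, and the unique extremal joining $z^0$ to $z^1$ in time $T$ is
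\begin{equation}\label{yT}
y_T(t)=\begin{pmatrix}I&0\\0&G^\top\end{pmatrix}e^{t\cH}
\begin{pmatrix}z^0\\ \Phi_{12}(T)^{-1}\big(z^1-\Phi_{11}(T)z^0\big)\end{pmatrix},\qquad 0\le t\le T.
\end{equation}
By \eqref{green} it has the least $L^2$ norm among the trajectories joining these points in time $T$. Our explicit substitute for the controllability time is
\begin{equation}\label{Tstar}
T^*_a(y^0,y^1)=\inf\Big\{T>0:\ \max_{0\le t\le T}|y_T(t)|<a\Big\}.
\end{equation}

Next, $\det(sI-\cH)=(-1)^d\det\big(M(s)M(-s)^\top\big)$. This polynomial is even and has no zeros on the imaginary axis. So the eigenvalues of $\cH$ are $\pm\lambda_1,\dots,\pm\lambda_d$ with $\re\lambda_j<0$. We fix the notation
\[
\gamma=\min_j|\re\lambda_j|,\qquad \Lambda_d=100\,d\,(4+\log d),\qquad r=\kappa\Lambda_d .
\]

Finally, write $\partial=d/dt$. A vector function $f$ is an \emph{exponential sum of order at most $D$} if $q(\partial)f=0$ for a monic scalar polynomial $q$ of degree at most $D$. The roots of $q$ are its \emph{exponents}. The Fourier transform is $\hat f(\omega)=\int e^{-i\omega t}f(t)dt$, functions given on a half-line being extended by zero.

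\section{Reduction to a quadratic problem}\label{sec main}

We first note that a trajectory staying away from the boundary of $\cC$ can be replaced by a solution of \eqref{model}.

\begin{lem}\label{lem approx}
Let $y^0,y^1\in\cC^{\rm o}$ and $\rho<1$. If a trajectory with values in $\rho\cC$ almost everywhere joins $z^0$ to $z^1$ in time $T$, then $T_\cC(y^0,y^1)\le T$.
\end{lem}
\noindent\textbf{Proof}. Increase $\rho$ so that $y^0,y^1\in\rho\cC$. Replace the trajectory $(z,w)$ by $y^0$ for $t<\eta$ and by $y^1$ for $t>T-\eta$, and average the result over $[t-\eta,t+\eta]$. We get a Lipschitz curve $(z_\eta,w_\eta)$ in $\rho\cC$ from $y^0$ to $y^1$. As $\eta\to0$, $z_\eta\to z$ uniformly and $w_\eta\to w$ in $L^1$.

By controllability there are vectors $\xi_\eta\to0$ such that the input $w_\eta(t)+t(T-t)G^\top e^{(T-t)S^\top}\xi_\eta$ steers \eqref{reduced} from $z^0$ to $z^1$. The resulting trajectory is Lipschitz and has end points $y^0,y^1$. Its uniform distance from $(z_\eta,w_\eta)$ tends to zero, so it lies in $\cC$ for small $\eta$. \qed

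\medskip
The next proposition is the main step.

\begin{prop}\label{prop proj}
Let $\cE$ be a complex space of smooth functions $\R\to\CC^n$, of dimension $D\ge1$ and invariant under $\partial$. Let $P$ be the orthogonal projection on $\cE$ in $L^2([0,T],\CC^n)$. Then
\[
\|Py\|_\infty\le D\,(156+44\log D)\,\|y\|_\infty ,
\]
the norms being taken over $[0,T]$. If all elements of $\cE$ decay at $+\infty$, the same holds on $[0,\infty)$.
\end{prop}
\noindent\textbf{Proof}. Let $\|y\|_\infty\le1$. For finite $T$, rescaling and reversing time reduce the claim to the estimate of $Py(t)$ for $T=2$ and $t\in[0,1]$.

Write $\cE=\cE_-\oplus\cE_+$, where the summands correspond to the eigenvalues of $\partial$ with negative and with non-negative real part. Give $\cE_-$ the scalar product of $L^2(0,\infty)$. Let $W$ be the restriction of $\partial$ to $\cE_-$ and let $E:\cE_-\to\CC^n$ be evaluation at $0$. The value of $\xi\in\cE_-$ at $t$ is $Ee^{tW}\xi$, and integration by parts gives
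\begin{equation}\label{lyap}
W+W^*=-E^*E .
\end{equation}
For a bounded function $\psi:[0,\infty)\to\CC^n$ define
\[
x(t)=\int_t^\infty e^{(s-t)W^*}E^*\psi(s)\,ds,\qquad \tilde\psi=\psi-Ex,\qquad P_-\psi(t)=Ee^{tW}x(0).
\]
On $L^2(0,\infty)$ the operator $P_-$ is the orthogonal projection on $\cE_-$. From \eqref{lyap},
\begin{equation}\label{energy}
\dot x=-W^*x-E^*\psi=Wx-E^*\tilde\psi,\qquad \frac{d}{dt}\|x\|^2=|\tilde\psi|^2-|\psi|^2 .
\end{equation}
Solving for $x$ forward in time and setting $\theta(s)=Ee^{sW}E^*$ for $s\ge0$, we obtain
\begin{equation}\label{split}
\psi(t)=P_-\psi(t)+\tilde\psi(t)-\int_0^t\theta(s)\tilde\psi(t-s)\,ds .
\end{equation}

We begin with the half-line. Put $\Theta_t(\omega)=I-\int_0^te^{-i\omega s}\theta(s)ds$. For $\psi=e^{i\omega t}v$ the norm of $x$ is constant and $\tilde\psi=e^{i\omega t}\Theta_\infty(\omega)^*v$. By \eqref{energy}, $\Theta_\infty(\omega)$ is unitary, and so $\|\hat\theta(\omega)\|\le2$. Lemma \ref{lem hankel}\,$(iii)$ gives
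\begin{equation}\label{beta}
\|\Theta_t(\omega)\|\le\beta:=7+2\log D\qquad\text{for all } t\ge0,\ \omega\in\R .
\end{equation}
For the same $\psi$, formula \eqref{split} reads $P_-\psi(t)=e^{i\omega t}\big(I-\Theta_t(\omega)\Theta_\infty(\omega)^*\big)v$, a vector of norm at most $(1+\beta)|v|$.

Fix $t$ and a unit vector $v'$. For every bounded $\psi$ we have $\langle P_-\psi(t),v'\rangle=\int_0^\infty\langle\psi,f\rangle ds$ with $f=e^{tW^*}E^*v'\in\cE_-$. We have just shown that $|\hat f|\le1+\beta$. By Lemma \ref{lem hankel}\,$(i)$ and $(iii)$, $\|f\|_1\le2D(1+\beta)$. Therefore
\begin{equation}\label{half}
\|P_-\psi\|_\infty\le2D(1+\beta)\|\psi\|_\infty ,
\end{equation}
which proves the last assertion of the proposition.

Now take $\psi=Py$ on $[0,2]$, and extend both $\psi$ and $y$ by zero. Since $\psi-y$ is orthogonal to $\cE_-$, we have $P_-\psi=P_-y$. So the first term of \eqref{split} is at most $2D(1+\beta)$. By \eqref{energy}, $\|\tilde\psi\|_2\le\|\psi\|_2\le\sqrt2$.

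Write $Py=Ee^{tW}\xi+g$ with $\xi\in\cE_-$ and $g\in\cE_+$. By \eqref{lyap} and \eqref{energy}, on $[0,2]$ the function $x_1=x-e^{tW}\xi$ satisfies
\[
\dot x_1=-W^*x_1-E^*g,\qquad \tilde\psi=g-Ex_1 .
\]
Thus on $[0,2]$ the function $\tilde\psi$ is an exponential sum of order at most $D$ whose exponents all have non-negative real part. By Lemma \ref{lem filter}\,$(ii)$ there is $\phi$ with $\|\phi\|_2\le14D$ such that
\[
h(t):=\int_0^1\phi(s)\tilde\psi(t+s)\,ds
\]
coincides with $\tilde\psi$ on $[0,1]$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\frac1{2\pi}\|\hat h\|_1\le\|\phi\|_2\|\tilde\psi\|_2\le20D$. For $t\in[0,1]$ the last two terms of \eqref{split} add up to
\[
\frac1{2\pi}\int_\R e^{i\omega t}\,\Theta_t(\omega)\hat h(\omega)\,d\omega ,
\]
which by \eqref{beta} has norm at most $20D\beta$. Altogether $|Py(t)|\le D(2+22\beta)$, as claimed. \qed

\medskip
We can now treat arbitrary end points.

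\begin{thm}\label{thm peak}
Every trajectory $y$ joining $z^0$ to $z^1$ in time $T$ satisfies
\begin{equation}\label{peak}
\|y_T\|_\infty\le\Lambda_d\,\|y\|_\infty .
\end{equation}
For all $y^0,y^1\in\cC^{\rm o}$,
\begin{equation}\label{sandwich}
T_{r\cC}(y^0,y^1)\le T^*_r(y^0,y^1)\le T_\cC(y^0,y^1)\le T^*_1(y^0,y^1).
\end{equation}
\end{thm}
\noindent\textbf{Proof}. Let $\cE$ be the complex span of the extremals. The $z$-component of $y-y_T$ vanishes at both ends, so $y-y_T$ is orthogonal to $\cE$ by \eqref{green}. Hence $y_T=Py$. Proposition \ref{prop proj} with $D=2d$ gives \eqref{peak}, even with the smaller constant $d(374+88\log d)$. If $y$ stays in $\cC$, it follows that $\|y_T\|_\infty<r$, which proves the middle inequality in \eqref{sandwich}. The other two follow from Lemma \ref{lem approx}, applied to $y_T/r$ and to $y_T$. \qed

\medskip
For general end points a dilation of $\cC$ may change the time by an unbounded factor (Example \ref{ex dilation}). The next theorem shows that this does not happen when the target is the origin and is reachable with a margin. By time reversal it also applies to transfers from the origin.

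\begin{thm}\label{thm origin}
Let $0<\rho<1$, $y^0\in\rho\cC^{\rm o}$ and $T_{\rho\cC}(y^0,0)<\infty$. Then
\[
T^*_r(y^0,0)\le T_\cC(y^0,0)\le K\,T^*_r(y^0,0),
\]
where one can take
\begin{itemize}
\item[]$(i)$ $K=(d^2+1)^{1+17dr/(1-\rho)}$ in all cases;
\item[]$(ii)$ $K=17d^4r$ if $\rho\le1/(20dr)$;
\item[]$(iii)$ $K=1+r/(1-\rho)$ if $y^0$ is a steady state, that is, $F(y^0)\in\ran B$.
\end{itemize}
\end{thm}
\noindent\textbf{Proof}. The lower bound is part of \eqref{sandwich}. Fix $T$ with $\|y_T\|_\infty<r$; we have to show that $T_\cC(y^0,0)\le KT$. Let $a$ be a trajectory in $\rho\cC$ joining $z^0$ to $0$. Extend $a$ and $y_T$ by zero to $[0,\infty)$.

For $t_0\ge0$ let $a'$ be equal to $a$ on $[0,t_0)$, and on $[t_0,\infty)$ to the orthogonal projection of $a$ on the $d$-dimensional space of decaying extremals. Proposition \ref{prop proj} gives $\|a'\|_\infty\le\rho r$. We check that $a'$ is a trajectory. By \eqref{green}, a decaying extremal $y$ and a decaying trajectory $y'$ satisfy
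\[
\int_{t_0}^\infty\langle y,y'\rangle dt=-\langle p(t_0),z'(t_0)\rangle.
\]
Taking $y'=y$ shows that the map $y\mapsto p(t_0)$ is injective, hence onto $\R^d$. Taking $y'=a-a'$ then shows that the $z$-component of $a'$ is continuous at $t_0$.

Let $c=a'-y_T$, extended by zero to negative times. It is a trajectory on $\R$ with $\|c\|_\infty\le2r$. For $\eta>0$ consider the trajectory
\begin{equation}\label{stop}
a_{t_0,\eta}(t)=a'(t)-\sum_{j=1}^{d^2}q_j\,c(t-j\eta),\qquad t\ge0,
\end{equation}
where $q_j$ are the real parts of the coefficients given by Lemma \ref{lem filter}\,$(i)$ for $\lambda_1,\dots,\lambda_d$. They satisfy $|q_j|\le8$ and $\sum|q_j|\le8d$. The trajectory \eqref{stop} equals $a'$ for $t<\eta$. Beyond $\max(t_0,T)$ the functions $c$ and $a'$ are the same real exponential sum with exponents $\lambda_1,\dots,\lambda_d$. So \eqref{stop} vanishes for $t>\max(t_0,T)+d^2\eta$.

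To prove $(i)$, put $s_k=(d^2+1)^kT$. The trajectory $a_{s_k,s_k}$ equals $a$ before $s_k$, vanishes after $s_{k+1}$, and is bounded by $17dr$. Average these trajectories over $k=0,\dots,N-1$. At almost every time all terms but at most one are equal to $a(t)$ or to $0$. So the average lies in $(\rho+17dr/N)\cC$, and it joins $z^0$ to $0$ in time $s_N$. Take $N=1+\lfloor17dr/(1-\rho)\rfloor$ and apply Lemma \ref{lem approx}.

To prove $(ii)$, take $t_0=0$ and $\eta=lT$ with $l=1,\dots,N$. Then
\[
|a_{0,lT}|\le9d\rho r+8r\mathbf 1_{J_l},\qquad J_l=\bigcup_{j=1}^{d^2}\,[\,jlT,\ (jl+1)T\,).
\]
Each time belongs to at most $d^2$ of the sets $J_l$. For $N=\lceil16d^2r\rceil$ the average over $l$ therefore has norm at most $\frac9{20}+\frac12<1$. It vanishes after the time $(d^2N+1)T\le17d^4rT$, and Lemma \ref{lem approx} applies.

In case $(iii)$ the constant function $y^0$ is a trajectory. Run through $\frac{N-k}{N}y^0+\frac1Ny_T$ for $k=1,\dots,N$ in turn. This joins $z^0$ to $0$ in time $NT$ within $(\rho+r/N)\cC$. Take $N=1+\lfloor r/(1-\rho)\rfloor$ and use Lemma \ref{lem approx} again. \qed

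\medskip
We turn to a bound which does not depend on the end points. The following lemma shows how fast a motion that can last forever can be switched off or on.

\begin{lem}\label{lem cut}
Let $\bar y=(\bar z,\bar w)$ be a trajectory on $\R$ with values in $\frac12\cC$, and let $y^0\in\cC^{\rm o}$ with $z^0=\bar z(0)$. Then both $T_\cC(y^0,0)$ and $T_\cC(0,y^0)$ are at most $200\,\kappa d^{3/2}/\gamma$.
\end{lem}
\noindent\textbf{Proof}. Consider the rational matrix function
\[
\Pi(s)=I-M(-s)^\top\big(M(s)M(-s)^\top\big)^{-1}M(s).
\]
For real $\omega$, $\Pi(i\omega)$ is the orthogonal projection on $\ker M(i\omega)$, and $\det(sI-\cH)\Pi(s)$ is a polynomial. Hence the Fourier multiplier $\Pi(i\omega)$ acts by $\Pi y=\Pi(\infty)y+k*y$. The kernel $k$ is real, satisfies $k(t)^\top=k(-t)$, and is an exponential sum with exponents $\lambda_j$ for $t>0$ and $-\lambda_j$ for $t<0$. The operator $\Pi$ maps bounded functions to bounded trajectories because $M\Pi=0$. It fixes bounded trajectories because $I-\Pi$ has the right factor $M$.

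For a unit vector $v$, the Hankel operators of the functions $k(\pm t)v$, $t>0$, are compressions of the projection $\Pi$ in $L^2(\R,\CC^n)$, up to a reflection of time. So their norms are at most one, and Lemma \ref{lem hankel}\,$(ii)$ gives
\begin{equation}\label{moment}
\int_\R|t|\,|k(t)^\top v|\,dt\le\mu_1:=18\,d^{3/2}/\gamma .
\end{equation}

Let $\eps=1/(10\kappa)$ and $\ell=\gamma^{-1}\log(4d/\eps)$. With $Uf=f(\cdot-\ell)$ define the real operator
\[
Q=\prod_{j=1}^d\big(I-e^{\lambda_j\ell}U\big)\big(I-e^{\lambda_j\ell}U^{-1}\big).
\]
On $L^\infty$ we have $\|Q-I\|\le(1+\frac{\eps}{4d})^{2d}-1\le\eps$. The operator $Q$ annihilates exponential sums with exponents $\pm\lambda_j$ and involves only shifts by at most $d\ell$. Hence the kernel of $Q\Pi$ is supported in $[-d\ell,d\ell]$. By the Neumann series, $\tilde y=Q^{-1}\bar y$ is a trajectory with $\|\tilde y\|_\infty\le\kappa$ and $\|\tilde y-\bar y\|_\infty\le\frac1{10}$.

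Let $\chi$ equal $1$ for $t\le d\ell$, equal $0$ for $t\ge d\ell+\mu_1/\eps$, and be linear in between. The trajectory $y=Q\Pi(\chi\tilde y)$ equals $Q\tilde y=\bar y$ for $t<0$, and it vanishes after the time
\[
2d\ell+\frac{\mu_1}{\eps}=\frac{2d\log(40\kappa d)+180\kappa d^{3/2}}{\gamma}\le\frac{200\kappa d^{3/2}}{\gamma}.
\]
Since $\Pi\tilde y=\tilde y$, we have
\[
\Pi(\chi\tilde y)(t)-\chi(t)\tilde y(t)=\int_\R k(s)\big(\chi(t-s)-\chi(t)\big)\tilde y(t-s)\,ds ,
\]
and by \eqref{moment} this vector has norm at most $\eps\kappa=\frac1{10}$. In particular $\|\Pi(\chi\tilde y)\|_\infty\le2\kappa$, so applying $Q$ changes this function by at most $\frac2{10}$. Thus $\|y-\chi\bar y\|_\infty\le\frac4{10}$, and $y$ lies in $\frac9{10}\cC$. Lemma \ref{lem approx} gives the bound for $T_\cC(y^0,0)$. The same argument with $\chi(-t)$ in place of $\chi(t)$ gives the other one. \qed

\medskip
Call two points of $\frac12\cC^{\rm o}$ \emph{linked} if each is reachable from the other with the constraint $\frac12\cC$, and put
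\[
\tau_\cC=\sup\{T_\cC(y^0,y^1):\ y^0\text{ and }y^1\text{ are linked}\}.
\]
If every point of $\cC^{\rm o}$ is reachable from every other within $\cC$, this is the supremum over all pairs in $\frac12\cC^{\rm o}$. By Lemma \ref{lem cut} and scaling, every point of a continuous trajectory that stays in $\frac14\cC$ for all $t\in\R$ is linked to the origin.

\begin{thm}\label{thm gap}
It holds that
\[
\frac{1}{30\,\kappa\,\gamma}\le\tau_\cC\le\frac{400\,\kappa\,d^{3/2}}{\gamma}.
\]
\end{thm}
\noindent\textbf{Proof}. Two linked points lie on a periodic trajectory in $\frac12\cC$. Passing through the origin and using Lemma \ref{lem cut} twice, we get the upper bound.

For the lower bound let $V(s)=\ker M(s)\subset\CC^n$, a space of dimension $m$ for every $s$. Let $\lambda=-\gamma+i\omega$ be an eigenvalue of $\cH$, and take $p\ne0$ with $M(\lambda)M(-\lambda)^\top p=0$. The non-zero vector $M(-\lambda)^\top p=M(-\bar\lambda)^*p$ belongs to $V(-\gamma+i\omega)$ and is orthogonal to $V(\gamma+i\omega)$.

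Suppose that $\tau_\cC<\tau:=1/(30\kappa\gamma)$, and let $v\in V(i\omega)$ be a unit vector. The real and imaginary parts of $\frac14e^{i\omega t}v$ are trajectories in $\frac14\cC$. Each of their points can therefore be joined with the origin, in both directions, within $\cC$ and in time less than $\tau$. So there is a complex trajectory $y$ on $\R$ such that
\[
y(t)=e^{i\omega t}v\ \text{ for }|t|\le1/\gamma,\qquad y(t)=0\ \text{ for }|t|\ge1/\gamma+\tau,\qquad \|y\|_\infty\le6\kappa .
\]
By \eqref{reduced}, $Y(s)=\int e^{-st}y(t)dt$ belongs to $V(s)$. For $s=\pm\gamma+i\omega$,
\[
\Big|Y(s)-\frac{2\sinh1}{\gamma}\,v\Big|\le12\kappa\tau e^{31/30}<\frac{\sinh1}{\gamma}.
\]
Thus every unit vector of $V(i\omega)$ is within distance $\frac12$ of $V(\pm\gamma+i\omega)$. As the dimensions are equal, the largest principal angle between $V(i\omega)$ and either of these spaces is at most $\pi/6$. Then every non-zero vector of $V(-\gamma+i\omega)$ makes an angle of at most $\pi/3$ with $V(\gamma+i\omega)$, which contradicts the orthogonality found above. \qed

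\begin{rmk}
Whenever $\|y_T\|_\infty<1$, a control can be read off from \eqref{yT}, namely $Bu=\dot y_T-F(y_T)$ on $(0,T)$. Two impulses adjust $w$ at the ends, and the proof of Lemma \ref{lem approx} turns the result into a bounded control.
\end{rmk}

\section{Examples}\label{sec examples}

The first two examples illustrate the statements. The last two show that the orders in \eqref{peak} and in Theorem \ref{thm gap} cannot be improved. Below, $c$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

\begin{example}\label{ex chain}
Consider $x^{(n)}=u$ with the constraints $|x^{(k)}|\le b_k$, $0\le k<n$. In the coordinates $x^{(k)}/b_k$ we have $\kappa=\sqrt n$. By the Euler--Lagrange equation, the eigenvalues of $\cH$ are the roots of $\sum_k b_k^{-2}(-s^2)^k$. For $n=3$ and $b=(1,1,\eps)$ with $\eps\le1$ we find $\gamma=\frac12\sqrt{2\eps+\eps^2}$, so $\tau_\cC$ is of order $\eps^{-1/2}$. A transfer from rest at $x=-\frac14$ to rest at $x=\frac14$ indeed takes at least $\eps^{-1/2}$, since $|\ddot x|\le\eps$. The lower bound of \cite{BDM} for this transfer sees only the constraint on $\dot x$ and equals $\frac12$. \hfill$\Diamond$
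\end{example}

\begin{example}\label{ex dilation}
Let $\dot z_1=z_2$, $\dot z_2=w$, $\cC=\cB(0,1)$, $y^0=(0,\frac18,0)$ and $y^1=(\frac\alpha8+\alpha^2,\frac18+2\alpha,0)$ with $\alpha>0$ small. The input $w=2$ and Lemma \ref{lem approx} show that $T_{3\cC}(y^0,y^1)\le\alpha$. Within $\cC$, however, $z_2\ge0$ up to time $\frac18$, so $\frac12z_2^2-z_1$ cannot increase before then. Hence $T_\cC(y^0,y^1)\ge\frac18$. The two points are linked, by Lemma \ref{lem cut} applied to sinusoidal trajectories. So the margin alone does not allow a dilation to be traded for a bounded factor in time. \hfill$\Diamond$
\end{example}

\begin{example}\label{ex dlogd}
For every large $d$ there are a system with $m=1$ and a non-zero trajectory $y$ such that
\[
\|y_T\|_\infty\ge c\,d\log d\;\|y\|_\infty .
\]
The construction combines Fej\'er's polynomials with the widely separated poles used in \cite{BD}. For a bounded analytic function $f$ on $\re s>0$, let $\sigma_f$ be the function with Laplace transform $f(s)/s$. Let $N=\lfloor\sqrt{d/2}\rfloor$ and
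\[
f(s)=\frac14\sum_{k=1}^N\frac{e^{-(1-k/N)s}-e^{-(1+k/N)s}}{k}.
\]
Since $|\sum_{k\le N}k^{-1}\sin kx|<2$, we have $|f|<1$. Also $\sigma_f\ge\frac14\log N$ on $(1,1+1/N)$. Schur's algorithm \cite[Chapter I]{Gar} gives a real Blaschke product $b$ of degree at most $N^2$ such that $b-f$ vanishes to order $N^2$ at $s=1$. By the Schwarz lemma, for $s=1+i\omega$,
\[
|b(s)-f(s)|\le2\Big|\frac{s-1}{s+1}\Big|^{N^2}\le\frac{2\omega^2}{\omega^2+2N^2}.
\]
The mean of $\sigma_b-\sigma_f$ over $(1,1+1/N)$ is therefore
\[
\frac1{2\pi}\int_\R(b-f)(s)\,e^s\,\frac{N(e^{s/N}-1)}{s^2}\,d\omega=O\Big(\int_\R\frac{N\,d\omega}{\omega^2+2N^2}\Big)=O(1).
\]
Hence $\sigma_b(t_0)\ge c\log d$ for some $t_0$.

Let $\cE_b$ be the space of scalar exponential sums whose exponents are the poles of $b$, and let $K_b$ be the kernel of the orthogonal projection on $\cE_b$ in $L^2(0,\infty)$. Put $b_\eps(s)=b(s)\frac{s-\eps}{s+\eps}$, and let $e_\eps$ have Laplace transform $b(s)/(s+\eps)$. The function $\sqrt{2\eps}\,e_\eps$ is a unit vector orthogonal to $\cE_b$, so
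\[
K_{b_\eps}(t_0,t)=K_b(t_0,t)+2\eps\,e_\eps(t_0)e_\eps(t),\qquad \sigma_{b_\eps}=2e_\eps-\sigma_b .
\]
As $\eps\to0$ we have $e_\eps(t_0)\to\sigma_b(t_0)$ and $|b(-\eps)|\to1$, while $e_\eps(t)-b(-\eps)e^{-\eps t}$ stays bounded in $L^1$. Since the mass of $\eps e^{-\eps t}$ escapes to infinity,
\[
\|K_{b_\eps}(t_0,\cdot)\|_1\to\|K_b(t_0,\cdot)\|_1+2\sigma_b(t_0),\qquad \sigma_{b_\eps}(t_0)\to\sigma_b(t_0).
\]
Adding at least $d/2$ such factors one after another, we obtain a product $b$ of degree $d$ with $\|K_b(t_0,\cdot)\|_1\ge c\,d\log d$. Consequently there are a finite $T$ and a real function $w$ with $|w|\le1$ whose projection $Pw$ on $\cE_b$ in $L^2(0,T)$ satisfies $\|Pw\|_\infty\ge c\,d\log d$.

Finally write $\cE_b=\{g^\top e^{-tS^\top}p:\ p\in\CC^d\}$ with a real controllable pair $(S,g)$, and take $G=\delta g$. Let $y$ be the trajectory with input $w$ and $z(0)=0$, so that $\|y\|_\infty\le1+O(\delta)$. An input $w'$ gives the same end points exactly when $Pw'=Pw$. Thus the input $w_T$ of the corresponding extremal satisfies, by minimality,
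\[
\|w_T-Pw\|_2^2=\|w_T\|_2^2-\|Pw\|_2^2\to0\qquad\text{as }\delta\to0 .
\]
Here $S$, $g$ and $T$ are fixed, and the implied constant in $O(\delta)$ may depend on them. So $\liminf_{\delta\to0}\|y_T\|_\infty\ge\|Pw\|_\infty$, which proves the claim. \hfill$\Diamond$
\end{example}

\begin{example}\label{ex d32}
The lower bound of Theorem \ref{thm gap} has the right order for $\dot z=w$ in the unit ball of $\R^{2d}$, where $\gamma=1$ and motion along segments gives $\tau_\cC\le2$. We now construct, for $d=8L$ with $L$ a large integer, a centred ellipsoid in which the system $x^{(d+1)}=u$ satisfies
\[
\tau_\cC\ge c\,d^{3/2}/\gamma .
\]

We identify functions of $\omega$ with Fourier multipliers, and substitute $\omega=\tan(\vartheta/2)$, so that $e^{i\vartheta}=\frac{1+i\omega}{1-i\omega}$. By Lemma \ref{lem hankel}, the multiplier $e^{ij\vartheta}$ has norm at most $1+4|j|$ on $L^\infty(\R)$. Fix a smooth even function $\eta:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put
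\[
\Psi=\tfrac14\,\eta(\omega)\,(1-e^{-iL\omega}).
\]
On the support of $\eta$ we have $d\omega/d\vartheta\le\frac52$. Repeated integration by parts shows that the Fourier coefficients of $\Psi$ in $\vartheta$ with index $|j|>3L$ are $O(|j|^{-10})$, uniformly in $L$. Hence the partial sum $N_0$ of degree $3L$ differs from $\Psi$ by $O(L^{-8})$ as an operator on $L^\infty$. It has real coefficients, and $|N_0|<1$.

By the Fej\'er--Riesz theorem there is a trigonometric polynomial $N_*$ of degree at most $3L$, with real coefficients, such that $|N_0|^2+|N_*|^2=1$. Let $N_j=L^{-1/2}e^{ij\vartheta}N_*$ for $1\le j\le L$. Then
\[
\sum_{j=0}^L|N_j|^2=1,\qquad N_j=\frac{P_j(i\omega)}{(1+\omega^2)^{4L}},
\]
with real polynomials $P_j$ of degree at most $d$. In the space of states $(x,\dots,x^{(d)})$ define the ellipsoid
\[
\cC=\Big\{\sum_{j=0}^L\big(P_j(\partial)x\big)^2+\eps\sum_{k=0}^d\big(x^{(k)}\big)^2\le1\Big\}.
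\]
In coordinates where $\cC$ is the unit ball, the eigenvalues of $\cH$ are the roots of the Euler--Lagrange polynomial $(1-s^2)^d+\eps\sum_k(-s^2)^k$. So $\gamma\ge\frac12$ for small $\eps$.

For a bounded trajectory on $\R$ put $h=(1-\partial^2)^{4L}x$. Then $P_j(\partial)x=N_jh$ and $h=\sum_j\overline{N_j}\,P_j(\partial)x$. If the trajectory stays in $\cC$, estimating term by term gives $\|h\|_\infty=O(L^3)$, and therefore $\|\Psi h\|_\infty\le\|N_0h\|_\infty+O(L^{-5})\le2$. In other words, the function $g$ obtained from $h$ by the multiplier $\eta$ satisfies
\begin{equation}\label{slow}
|g(t)-g(t-L)|\le8\qquad\text{for all } t .
\end{equation}

Consider the periodic trajectory for which $h$ equals
\[
\bar h(t)=\frac1{5\sqrt L}\sum_{|\omega_k|\le1}e^{i\omega_kt},\qquad \omega_k=\frac{2\pi k}{L}.
\]
Since $\Psi(\omega_k)=0$, we have $N_0\bar h=O(L^{-7})$. The corresponding angles $\vartheta_k$ are $2\pi/L$-separated, and there are at most $L/2$ of them. The large sieve inequality \cite{Mon} in this case reads $\sum_{j=1}^L|\sum_kc_ke^{ij\vartheta_k}|^2\le2L\sum_k|c_k|^2$, and it gives $\sum_{j=1}^L|N_j\bar h(t)|^2\le\frac1{25}$. So for small $\eps$ this trajectory lies in $\frac14\cC$, and its state at time $0$ is linked to the origin.

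Follow it for $t\le0$, steer it to the origin within $\cC$ in time $T$, and remain there. The kernel of the multiplier $\eta$ decays faster than any power, so
\[
g(-L)=\bar h(-L)+O(1)\ge c\sqrt L,\qquad g(t)=O(1)\quad\text{for } t\ge T+L .
\]
Together with \eqref{slow} this forces $T\ge cL^{3/2}$. \hfill$\Diamond$
\end{example}

\section{Conclusions and further comments}\label{sec conclusion}

For controllable linear systems, a single unconstrained quadratic problem governs the state-constrained controllability time in every co-dimension. It does so up to a dilation of the constraint set for arbitrary end points, and up to a factor in time for transfers to the origin that are possible with a margin. Its spectral gap determines the worst case over linked pairs up to factors polynomial in $d$ and $\kappa$. Some questions remain.

\begin{itemize}
\item We have shown optimality only for the dependence on $d$ in \eqref{peak} and in Theorem \ref{thm gap}. We do not know the best dependence on $\kappa$, nor the true size of the constant in Theorem \ref{thm origin}\,$(i)$.
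\item Condition \ref{con F} admits non-linear terms only in the range of $B$. All our arguments rely on superposition and time shifts of trajectories. Comparable estimates for the general drifts of \cite{BDM} with $d\ge2$ would need a different method.
\end{itemize}

\section*{Appendix}

This appendix proves the facts on exponential sums used above. For $f:[0,\infty)\to\CC^n$ the Hankel operator $\Gamma_f:L^2([0,\infty),\CC)\to L^2([0,\infty),\CC^n)$ is defined by $\Gamma_f\varphi(t)=\int_0^\infty f(t+s)\varphi(s)ds$. Part $(i)$ of the next lemma is known \cite{BD,GCP}.

\begin{alem}\label{lem hankel}
Let $f:[0,\infty)\to\CC^n$ be an exponential sum of order at most $D$ whose exponents have real part at most $-\gamma<0$.
\begin{itemize}
\item[]$(i)$ If $\|\Gamma_f\|\le\mu$, then $\int_0^\infty|f|\,dt\le2D\mu$ and $\int_0^\infty t|f|^2dt\le D\mu^2$.
\item[]$(ii)$ If $\|\Gamma_f\|\le\mu$, then $\int_0^\infty t|f|\,dt\le9D^{3/2}\mu/\gamma$.
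\item[]$(iii)$ If $|\hat f|\le\mu$ on $\R$, then $\|\Gamma_f\|\le\mu$, and $|\int_0^te^{-i\omega s}f(s)ds|\le(3+\log D)\mu$ for all $t>0$, $\omega\in\R$.
\end{itemize}
\end{alem}
\noindent\textbf{Proof}. We may take $\mu=1$.

$(i)$ The translates of $f$ span a space of dimension at most $D$, so $\Gamma_f$ has rank at most $D$. Its singular value decomposition gives $f(t+s)=\sum_{j\le D}\sigma_ja_j(t)\overline{b_j(s)}$, with $\sigma_j\le1$ and with orthonormal systems $a_j$ and $b_j$ of continuous functions. Hence $\int_0^\infty|f(2t)|dt\le\sum\sigma_j\le D$, and $\int_0^\infty t|f|^2dt=\iint|f(t+s)|^2dt\,ds=\sum\sigma_j^2\le D$.

$(ii)$ Let $L=3D/\gamma$ and $g=f(L+\cdot)$. By $(i)$, $\|g\|_2^2\le D/L=\gamma/3$. The Laplace transform of $g$ has the form $R(s)/\prod(s-\nu_j)$, where $\nu_j$ are the exponents. The function $R(s)/\prod(s+\bar\nu_j)$ has the same modulus on the imaginary axis and belongs to the Hardy space $H^2$ of the left half-plane. On the line $\re s=-\gamma/2$ we have $|s+\bar\nu_j|\le3|s-\nu_j|$. Plancherel's theorem therefore gives $\|e^{\gamma t/2}g\|_2\le3^D\|g\|_2$. By the Cauchy--Schwarz inequality,
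\[
\int_0^{2L}t|f|\,dt\le\sqrt{2D}\,L,\qquad
\int_{2L}^\infty t|f|\,dt\le3^D\|g\|_2\Big(\int_L^\infty4t^2e^{-\gamma t}dt\Big)^{1/2}\le\sqrt{8/3}\,\big(3e^{-3/2}\big)^DL .
\]
The sum of these bounds is at most $3\sqrt D\,L$.

$(iii)$ The first claim follows from Plancherel's theorem. For the second we may assume that $f$ is scalar. The real and imaginary parts of $\hat f$ are rational functions of degree at most $2D$ with values in $[-1,1]$. Unless constant, each takes every value at most $2D$ times, so $\hat f$ has total variation at most $8D$. We have
\[
\int_0^te^{-i\omega s}f(s)\,ds=\frac1\pi\int_\R\hat f(\omega+\xi/t)\,\frac{\sin\xi}{\xi}\,d\xi .
\]
The part $|\xi|\le8D$ contributes at most $\frac2\pi(1+\log8D)\le2+\log D$. On the rest we integrate by parts, using $|\int_\xi^\infty x^{-1}\sin x\,dx|\le2/\xi$ for $\xi>0$. This contributes at most $\frac1\pi\cdot\frac{2}{8D}(2+8D)\le1$. \qed

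\medskip
The last lemma follows the method of \cite{Kos,Erd}. It rests on a result of Hal\'asz \cite{Hal}, see also \cite{LSV}: for every $k\ge1$ there is a polynomial $R_k$ of degree at most $k$ with $R_k(0)=1$, $R_k(1)=0$ and $|R_k|\le e^{2/k}$ on the closed unit disc.

\begin{alem}\label{lem filter}
Let $\nu_1,\dots,\nu_D$ have non-positive real parts.
\begin{itemize}
\item[]$(i)$ For every $\eta>0$ there are $q_1,\dots,q_{D^2}$ with $\sum|q_j|^2\le64$ such that $f(t)=\sum_jq_jf(t-j\eta)$ for all exponential sums $f$ with exponents $\nu_1,\dots,\nu_D$.
\item[]$(ii)$ There is a scalar function $\phi\in L^2(0,1)$ with $\|\phi\|_2\le14D$ such that $f(t)=\int_0^1\phi(s)f(t+s)ds$ for all exponential sums $f$ with exponents $-\nu_1,\dots,-\nu_D$.
\end{itemize}
\end{alem}
\noindent\textbf{Proof}. Define $q_j=q_j(\eta)$ by $1-\sum_jq_jx^j=\prod_{l=1}^DR_D(e^{\nu_l\eta}x)$. This polynomial is bounded by $e^2<8$ on the unit circle, so $\sum|q_j|^2\le64$. It is divisible by $\prod_l(1-e^{\nu_l\eta}x)$, which annihilates $f$ when $x$ is replaced by the delay by $\eta$. This proves $(i)$.

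For $(ii)$ reverse time and average over $\eta\in I=[\frac1{2D^2},\frac1{D^2}]$. We get $f(t)=\mathcal L(f(t+\cdot))$, where
\[
\mathcal L(\varphi)=2D^2\int_I\sum_jq_j(\eta)\varphi(j\eta)\,d\eta .
\]
By the Cauchy--Schwarz inequality,
\[
|\mathcal L(\varphi)|^2\le128D^2\int_I\sum_j|\varphi(j\eta)|^2d\eta\le128D^2\int_0^1|\varphi(s)|^2\sum_{D^2s\le j\le2D^2s}\frac1j\;ds\le192D^2\|\varphi\|_2^2 .
\]
So $\mathcal L$ is represented by a function $\phi$ with $\|\phi\|_2\le14D$. \qed

\end{document}
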